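# Minimax Estimation of the Weighted Controlled Direct Effect in Discrete DAGs under Local Positivity

Claude

*Autonomous unpublished manuscript*

## Abstract

The *weighted controlled direct effect* (WCDE) averages a treatment contrast over mediators and confounders drawn independently, so it gives weight to combinations that the data may rarely contain. Lin, Guo and Gan proposed estimating it by adjusting for the parents of the outcome. We determine how much other estimators can gain in the worst case.

Consider a known DAG with an edge from a binary treatment to a bounded outcome. Let the other variables be discrete, with at least three levels and conditional probabilities at least a small $\epsilon$, and let treatment probabilities be at least $\epsilon_A$. First, we show that the minimax mean squared error is of order $\min\{1,\epsilon^{-\tau}/(n\epsilon_A)\}$, with constants depending only on the graph and the numbers of levels. The exponent $\tau$ is a minimum cut of treks and can be computed by maximum flow. Adjusting for the outcome's parents attains this rate. Next, we show that binary variables can halve the exponent but cannot reduce it further. Lastly, holding $\epsilon_A$ constant, we find the exponent when only some mediators are fixed. It is then NP-hard to compute, and adjustment can lose an arbitrary power of $1/\epsilon$.

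## 1 Introduction

The *controlled direct effect* (CDE) compares two treatments while the mediators are held at chosen values. The *weighted controlled direct effect* averages this comparison over the marginal law of the mediators. Lin, Guo and Gan [1] derived its influence function for each valid adjustment set. They proposed the *O-set*, consisting of the non-treatment parents of the outcome, as the best such set.

Their influence function contains the weight $p(\mathbf m)p(\mathbf c)/p(a,\mathbf m,\mathbf c)$, where $\mathbf m$ and $\mathbf c$ are the values of the mediating and non-mediating parents. This weight can be large even in a randomized trial, because two common values may seldom occur together. Comparing adjustment sets therefore leaves two questions open. (1) How large is the unavoidable error, if an estimator may use every variable and every independence in the graph? (2) When is the WCDE easier to estimate than the CDE? The second question is raised in [1, Section 1].

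We answer both in the worst case under *local positivity*, which bounds the conditional probabilities of each variable given its parents from below.

**Contributions.** We consider a known graph with a direct edge, a binary treatment, a bounded outcome and finitely many levels for all other variables.

1. For every fixed graph whose other variables have at least three levels, we determine the minimax risk up to constants (Theorem 3.1). It is governed by a minimum cut, and the O-set estimator attains it.
2. In the same setting, we give the exact exponents for the WCDE, the CDE and the conditionally weighted effect (Corollary 3.2). The gaps between them can be arbitrarily large.
3. We give bounds with explicit dependence on the size of the graph (Theorem 3.3). We also give the sharp range of exponents for binary variables (Theorem 3.4).
4. We treat effects that fix only some mediators, which [1] leaves to future work. With at least three levels and constant treatment overlap, we find the minimax rate. Its exponent is NP-hard to compute, and adjustment need not attain it (Theorem 4.2).

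**Outline.** Section 2 defines the model and the cut. Section 3 treats the WCDE, Section 4 treats subsets of mediators, and Section 5 discusses limitations. Complete proofs are in the appendices.

**Related Works.** Graphical comparisons of asymptotic variances are developed for total effects in [2] and for the WCDE in [1]. We use the estimand and influence function of [1], but not its comparison theorems. Sample bounds under positivity are known for single-variable interventions [3] and for a given adjustment set [4]. Minimax off-policy risk is described in terms of importance weights in [5]. These works take the relevant overlap as an input, whereas we derive its worst case from the graph. Positivity has also been studied for identification [6, 7] and, in mediation analysis, through diagnostics and modified estimands [8, 9]. To our knowledge, the graph-by-graph rates below are new.

Several tools come from elsewhere. Treks and their flow network come from Sullivant, Talaska and Draisma [10]; unlike their separators, our cuts cannot use the top of a trek. Networks of replicated mechanisms are the inflations of Wolfe, Spekkens and Fritz [11]. Our weight bound is a pointwise relative of percolation bounds for information contraction [12, 13]. Our lower bounds end with Le Cam's two-point method [14].

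## 2 Problem Setup and Trek Cuts for WCDE

**Structural Causal Model.** Let $\mathcal G=(\mathbf V,\mathbf E)$ be a known DAG containing $A\to Y$. Without this edge the WCDE is zero. Each vertex counts as its own ancestor and descendant. We assume that every vertex is an ancestor of $Y$, since other vertices can be ignored in upper bounds and made independent uniform noise in lower bounds.

The treatment $A$ has levels $a,a^*$, the outcome lies in $[0,1]$, and each $v\ne Y$ has $2\le K_v<\infty$ levels. A *row* of $v$ is an assignment $z$ to $\mathrm{Pa}(v)$. A model $P$ specifies a conditional law $p_v(\cdot\mid z)$ for every vertex and row.

**Definition 2.1 (Local positivity).** Given *floors* $0\le\epsilon_v\le 1/(2K_v)$, let $\mathcal P$ be the class of models satisfying
$$p_v(x\mid z)\ge\epsilon_v\qquad\text{for all }v\ne Y,\ x,\ z.$$
A *common floor* $\epsilon$ means that $\epsilon_v=\epsilon>0$ for $v\notin\{A,Y\}$ and that $\epsilon_A>0$.

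**Weighted Controlled Direct Effect.** Following [1], put
$$\mathbf M=\mathrm{De}(A)\setminus\{A,Y\},\qquad \mathbf M'=\mathbf M\cap\mathrm{Pa}(Y),\qquad \mathbf C=\mathrm{Pa}(Y)\setminus(\mathbf M'\cup\{A\}).$$
The O-set is $\mathbf O=\mathbf M'\cup\mathbf C$. Let $\mu$ be the mean of $Y$ in each row, and let $\Delta(\mathbf m,\mathbf c)=\mu(a,\mathbf m,\mathbf c)-\mu(a^*,\mathbf m,\mathbf c)$. The WCDE is
$$\theta(P)=\sum_{\mathbf m,\mathbf c}p(\mathbf m)\,p(\mathbf c)\,\Delta(\mathbf m,\mathbf c).\tag{2.1}$$
Its minimax risk from $n$ independent observations of $\mathbf V$ is
$$\mathfrak R_n(\theta)=\inf_{\hat\theta}\sup_{P\in\mathcal P}\mathbb E_P\big(\hat\theta-\theta(P)\big)^2 .$$
Unless stated otherwise, constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $\mathcal G$ and $(K_v)$. We set $1/0=\infty$.

**Definition 2.2 (Trek cut).** Delete the edges into $A$. A *trek* is a pair of directed paths starting at a common vertex, its *top*. The *left* path ends in $\mathbf C\cup\{A\}$ and may have length zero. The *right* path ends in $\mathbf M'$. The *body* of either path is its set of vertices other than the top.

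A *trek cut* is a set $S\subseteq\mathbf V\setminus\{A,Y\}$ that meets at least one body of every trek. Optimizing over trek cuts, define
$$\tau=\min_S|S|,\qquad \kappa=\epsilon_A\max_S\prod_{v\in S}\epsilon_v .$$

No mediator is an ancestor of $\mathbf C\cup\{A\}$, so right bodies are nonempty and $\mathbf M'$ is a trek cut. Under a common floor, $\kappa=\epsilon_A\epsilon^\tau$.

**Example 2.3.** Start with $A\to Y\leftarrow C$ and $A\to B\to M_i\to Y$ for $i=1,\dots,k$, where $k\ge2$. Adding $C\to M_i$ for all $i$ gives $\tau=k$. Adding instead a common parent $U$ of $C,M_1,\dots,M_k$ gives $\tau=2$, with cut $\{B,C\}$. The two graphs have the same O-set and the same formula for the influence function.

Call a family of treks *side-disjoint* if its left bodies are pairwise disjoint and its right bodies are pairwise disjoint.

**Lemma 2.4 (Duality).** The largest side-disjoint family has $\tau$ treks. Each of $\tau$ and $\kappa$ can be computed by a maximum flow on $O(|\mathbf V|)$ nodes.

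## 3 Minimax Risk of WCDE

Let $\hat\theta_{\mathbf O}$ be (2.1) with empirical marginals and row averages substituted, using $1/2$ for empty rows. This is the estimator of [1, Section 5] with tabular nuisance estimates, whose residual terms sum to zero. By [1, Theorem 3.4], the O-set influence function is
$$\psi=\big(\mathbb I\{A=a\}-\mathbb I\{A=a^*\}\big)\frac{p(\mathbf M')p(\mathbf C)}{p(A,\mathbf M',\mathbf C)}(Y-\mu)+f(\mathbf M')+g(\mathbf C)-2\theta,\tag{3.1}$$
where $f$ and $g$ average $\Delta$ over $p(\mathbf c)$ and $p(\mathbf m)$, respectively.

**Theorem 3.1 (Minimax risk).** Suppose $K_v\ge3$ for $v\notin\{A,Y\}$. For all $n\ge1$ and all floors in Definition 2.1,
$$\mathfrak R_n(\theta)\ \asymp\ \sup_{P\in\mathcal P}\mathbb E_P(\hat\theta_{\mathbf O}-\theta)^2\ \asymp\ \min\Big\{1,\frac1{n\kappa}\Big\}.$$
If $\kappa>0$, then $\mathrm{Var}_P(\psi)\le4+1/(2\kappa)$ throughout $\mathcal P$, and at some $P\in\mathcal P$ every regular estimator has asymptotic variance $\gtrsim1/\kappa$. If $\kappa=0$, then $\theta$ is not identified over $\mathcal P$. The upper bounds hold for all $K_v\ge2$.

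The upper bound uses only $(A,\mathbf O,Y)$, while the lower bound allows all variables to be observed. Measuring further variables therefore cannot improve the rate. The proof (Appendices A and B.2) has three steps, sketched here.

**Step 1: Bounding the Weights by a Cut.** Forcing the values of $A$ and of a trek cut makes $\mathbf M'$ and $\mathbf C$ independent. Each forced value has conditional probability at least its floor. This gives
$$\kappa\,p(\mathbf m)p(\mathbf c)\le p(a',\mathbf m,\mathbf c),\qquad a'\in\{a,a^*\}.\tag{3.2}$$

**Step 2: Constructing a Rare Row.** Give each variable two signal levels and a spare level. Apart from rare faults, it emits a signal only when all its parents carry that signal. Mediators carrying the first signal are common, as are confounders carrying the second. They can occur together under treatment $a$ only if the faults contain a trek cut.

**Step 3: Perturbing That Row.** Changing the outcome mean in this row by $t$ changes $\theta$ by order $t$. It changes the law of an observation by only $O(\kappa t^2)$ in $\chi^2$ divergence.

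**Comparison with Other Effects.** In [1, Remark 2.3], marginal weighting is preferred on conceptual grounds to the conditional weighting $\theta^{\rm cond}=\sum p(\mathbf m,\mathbf c)\Delta(\mathbf m,\mathbf c)$. The next result gives the statistical cost of that choice. Let $\lambda$ be the smallest number of mediators that meet every directed path from $A$ to $\mathbf M'$.

**Corollary 3.2 (Exponents).** Assume a common floor and $K_v\ge3$ for $v\notin\{A,Y\}$. Each effect below has minimax risk $\asymp\min\{1,\epsilon^{-e}/(n\epsilon_A)\}$.

| Effect | Exponent $e$ |
|---|---|
| Total effect | $0$ |
| Conditionally weighted effect | $\lambda$ |
| WCDE | $\tau$ |
| CDE at a given mediator value | $\lvert\mathbf M'\rvert$ |

Always $\lambda\le\tau\le|\mathbf M'|$, and every triple of positive integers in this order occurs.

In this setting, the WCDE thus has a better exponent than the CDE exactly when $\mathbf M'$ is not a minimum trek cut.

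**Large Graphs.** The constants in Theorem 3.1 can be exponential in $|\mathbf V|$, and $\hat\theta_{\mathbf O}$ estimates a table of size exponential in $|\mathbf O|$. Both can be avoided when $\tau$ is small. Let
$$D=\sum_{v\ne Y}K_v\prod_{u\in\mathrm{Pa}(v)}K_u$$
be the total size of all tables other than the outcome's.

**Theorem 3.3 (Explicit bounds).** Assume a common floor with $\epsilon\sum_{v\ne Y}K_v\le1/2$, and $K_v\ge3$ for $v\notin\{A,Y\}$. There are absolute constants $\gamma_1,\gamma_2>0$ such that, for $n\ge2$,
$$\frac{\gamma_1}{16^{\tau}}\min\Big\{1,\frac{(2|\mathbf V|\epsilon)^{-\tau}}{n\epsilon_A}\Big\}\le\mathfrak R_n(\theta)\le\gamma_2\,\frac{D\,\epsilon^{-\tau}}{n\epsilon_A}.$$

**Binary Variables.** The spare level in Step 2 cannot be dropped.

**Theorem 3.4 (Binary variables).** Suppose that every $v\ne Y$ is binary, with a common floor $\epsilon\le1/(4|\mathbf V|)$. Then
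$$\min\Big\{1,\frac{\epsilon^{-\lceil\tau/2\rceil}}{n\epsilon_A}\Big\}\lesssim\mathfrak R_n(\theta)\lesssim\min\Big\{1,\frac{\epsilon^{-\tau}}{n\epsilon_A}\Big\}.$$
For every odd $\tau$, each of the two bounds is the true order for some graph.

## 4 WCDE with a Subset of Mediators

For $\mathbf F\subseteq\mathbf M$, define
$$\theta_{\mathbf F}=\sum_{\mathbf f}p(\mathbf f)\big\{\mathbb E[Y\mid do(a,\mathbf f)]-\mathbb E[Y\mid do(a^*,\mathbf f)]\big\}.$$
This is the total effect when $\mathbf F=\emptyset$ and the WCDE when $\mathbf F=\mathbf M'$. In general, the rare row may belong to a variable other than $Y$.

To locate it, build a graph $H_{\mathbf F}$ with two layers. Layer 1 is a copy of $\mathcal G-Y$, with nodes $v^1$. Layer 2 has a node $v^2$ for each $v\notin\mathbf F$. The node $A^2$ is *pinned*: it has no parents and holds the assigned treatment. All other nodes are *free*. For $v\ne A$, each edge $u\to v$ gives $v^2$ the parent $u^1$ if $u\in\mathbf F$, and the parent $u^2$ otherwise. Keep only the ancestors of $y=Y^2$.

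Layer 1 draws $\mathbf f$ from its observational law, and layer 2 carries out the intervention.

**Definition 4.1 (Patch).** A *patch* for a free node $h$ is a pair of node sets $S\subseteq T$, with $y\notin T$, such that:

1. $T$ contains the parents of $h$;
2. $T$ contains at most one copy of each variable;
3. every node of $T\setminus S$ is free and has all its parents in $T$.

Taking $S=T$ to be the parents of $h$ always gives a patch. Define
$$\tau_{\mathbf F}=\max_{h\text{ free}}\ \min_{(S,T)\text{ a patch for }h}\big|S\setminus\{A^1,A^2\}\big| .$$

**Theorem 4.2 (Subsets of mediators).** Assume a common floor and $K_v\ge3$ for $v\notin\{A,Y\}$. Let constants also depend on $\epsilon_A$.

(a) For every $\mathbf F\subseteq\mathbf M$, we have $\mathfrak R_n(\theta_{\mathbf F})\asymp\min\{1,\epsilon^{-\tau_{\mathbf F}}/n\}$.

(b) Computing $\tau_{\mathbf F}$ from $(\mathcal G,A,Y,\mathbf F)$ is NP-hard.

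(c) For every $k\ge1$, there is a graph with $\mathbf V=\mathbf M\cup\{A,Y\}$ and a set $\mathbf F$ with $\tau_{\mathbf F}=1$, such that adjustment for $\mathbf F$ identifies $\theta_{\mathbf F}$ but has worst-case asymptotic variance $\gtrsim\epsilon^{-k}$.

The rate in (a) is attained by estimating each conditional table and evaluating $H_{\mathbf F}$. In (c), this estimator needs only locally rare rows, whereas adjustment needs observations in which $k$ rare events occur together.

## 5 Discussion

For a fixed discrete graph with at least three levels per covariate and mediator, no method improves the worst-case risk of the O-set estimator by more than a constant factor. This rate optimality can fail when only some mediators are fixed.

Our results concern worst cases, finite state spaces and a known graph. They do not rank adjustment sets at a particular distribution, and we have not determined sharp constants. The exact exponent of a given graph with binary variables remains open.

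# Appendix

## A Definitions, Notation and General Bounds

We use two standard facts.

- **(F1)** If $N\sim\mathrm{Bin}(n,p)$, then $\mathbb E[1/(N+1)]\le1/((n+1)p)$.
- **(F2)** If two models have targets differing by $s$ and $n\chi^2(P_1\|P_0)\le1/2$, then $\mathfrak R_n\ge s^2/16$. This is Le Cam's bound [14, Chapter 2]: the sample laws are within total variation $1/2$ by Pinsker's inequality.

**Definition A.1 (Inflation).** An *inflation* is a DAG $H$ in which each node $h$ is a copy of a variable $\pi h\in\mathbf V$. A pinned node has no parents and a fixed value. Every other node $h$ is free, and $\pi$ maps its parents bijectively onto $\mathrm{Pa}(\pi h)$. We require that:

- each variable has at most two copies, at most one of them pinned;
- $Y$ has a single copy $y$, which is free and descends from every node;
- the copy of $A$ among the parents of $y$ is pinned.

Let $Q^{a'}$ be the law obtained by pinning that copy of $A$ to $a'$ and drawing each free value $X_h$ from $p_{\pi h}$ with fresh randomness. Put
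$$\theta_H=\mathbb E_{Q^a}X_y-\mathbb E_{Q^{a^*}}X_y .$$
The truncated factorization gives $\theta_{H_{\mathbf F}}=\theta_{\mathbf F}$.

Definition 4.1 applies to any inflation. The *value* of a patch is $\prod_{s\in S}\epsilon_{\pi s}$. Let $\kappa_h$ be the largest value of a patch for $h$. Define $\kappa_h^\circ$ likewise, but omit the factor of a free copy of $A$.

A patch for $y$ contains the pinned copy of $A$ and hence no free one, so $\kappa_y^\circ=\kappa_y$. If the proper ancestors of $h$ are free and copy distinct variables, they form a patch with $S=\emptyset$, so $\kappa_h=1$.

**Lemma A.2 (Weights).** For $P\in\mathcal P$, $Q\in\{Q^a,Q^{a^*}\}$, every free $h$ and every row $z$,
$$\kappa_h\,Q(X_{\mathrm{Pa}(h)}=z)\le P(X_{\mathrm{Pa}(\pi h)}=z).$$

*Proof.* Fix a patch $(S,T)$. Since $\pi$ is injective on $T$, an assignment $x$ to $T$ is also an assignment to $\pi T$. Put
$$\phi(x)=\prod_{g\in T\setminus S}p_{\pi g}(x_g\mid x_{\mathrm{Pa}(g)}).$$
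Apply the chain rule to $T$ in a topological order of $H$. A node of $T\setminus S$ contributes its factor in $\phi$, because all its parents have been conditioned on. A node of $S$ contributes at most one. Thus $Q(X_T=x)\le\phi(x)$.

Now apply the chain rule to $\pi T$ in a topological order of $\mathcal G$. Nodes of $T\setminus S$ contribute the same factors. A node $s\in S$ contributes an average of entries of $p_{\pi s}$, which is at least $\epsilon_{\pi s}$. Thus
$$P(X_{\pi T}=x)\ge\phi(x)\prod_{s\in S}\epsilon_{\pi s}.$$
Sum over all $x$ extending $z$, and choose the best patch. ∎

**Lemma A.3 (Upper bound).** For every inflation, $\mathfrak R_n(\theta_H)\lesssim\min\{1,1/(n\min_h\kappa_h)\}$, where $h$ ranges over the free nodes.

*Proof.* The target is bounded, so assume $\min_h\kappa_h>0$. In evaluating $\theta_H$, replace each outcome row by the Bernoulli law with the same mean, and put $K_Y=2$. Estimate these means by row averages and all other rows by empirical frequencies. Use the uniform law in empty rows.

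Let $d_v(z)$ be the total variation error in a row, and let $N$ be its count. For $N\ge1$, Cauchy–Schwarz gives $\mathbb E[d_v(z)^2\mid N]\le K_v/(4N)$. The bound $K_v/(N+1)$ therefore holds for all $N\ge0$. By (F1),
$$\mathbb E\,d_v(z)^2\le\frac{K_v}{n\,P(X_{\mathrm{Pa}(v)}=z)}.\tag{A.1}$$

For each treatment arm, couple the true and estimated inflations node by node. Considering the first disagreement bounds the error by
$$\sum_h\sum_zQ(X_{\mathrm{Pa}(h)}=z)\,d_{\pi h}(z).$$
Its square is at most $|H|\sum_{h,z}Q(X_{\mathrm{Pa}(h)}=z)\,d_{\pi h}(z)^2$. By (A.1) and Lemma A.2, each summand has expectation at most $K_{\pi h}/(n\kappa_h)$. ∎

**Lemma A.4 (Lower bound).** Suppose $K_v\ge3$ for $v\notin\{A,Y\}$. If $h$ is free and is not an ancestor of a copy of $A$, then
$$\mathfrak R_n(\theta_H)\gtrsim\min\{1,1/(n\kappa_h^\circ)\}.$$

*Proof.* **Step 1: The model.** Give each node $g$ a level $\ell(g)$ of $\pi g$, with different levels for different copies. Pinned nodes receive their own values. The pinned copy of $A$ receives $a$, and a free copy receives $a^*$. Each $v\notin\{A,Y\}$ has an unused level, denoted $*$. For the outcome, set $K_Y=2$, $\epsilon_Y=0$, $\ell(y)=1$ and $*=0$.

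For free $g$, let $z_g$ be the row formed by the labels of its parents. For $v\ne A$, let $b_v(\cdot\mid z)$ be uniform on
$$\{*\}\cup\{\ell(g):g\text{ is a free copy of }v\text{ with }z_g=z\}.$$
Let $b_A(\cdot\mid z)$ be the point mass at $a^*$. Define $P_0$ by
$$p_v(x\mid z)=\epsilon_v+(1-K_v\epsilon_v)\,b_v(x\mid z).\tag{A.2}$$
Entries in the support of $b_v$ are at least $\epsilon_v+1/6$, and all other entries equal $\epsilon_v$.

For $|t|\le1/12$, obtain $P_t\in\mathcal P$ by moving mass $t$ from $*$ to $\ell(h)$ in row $z_h$ of $\pi h$.

**Step 2: The target moves.** The outcome is zero outside row $z_y$, and that row has $A=a$. Hence $\theta_H(P_t)=Q_t^a(I_y=1)$, where $I_g=\mathbb I\{X_g=\ell(g)\}$.

Under $Q_t^a$, pinned nodes have $I_g=1$. A free copy of $A$ has success probability $1-\epsilon_A$ regardless of earlier nodes. Put $\alpha_g=p_{\pi g}(\ell(g)\mid z_g)$ under $P_0$. Given earlier nodes, every other $I_g$ has success probability
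$$\begin{cases}\alpha_g+t\,\mathbb I\{g=h\}&\text{if all parents of $g$ have indicator 1},\\ \epsilon_{\pi g}&\text{otherwise.}\end{cases}$$
Realize the indicators by comparing independent uniform variables $U_g$ with these probabilities. All indicators are then nondecreasing in $t\ge0$.

Consider the event that $U_h\in(\alpha_h,\alpha_h+t]$ and $U_g\in(\epsilon_{\pi g},\epsilon_{\pi g}+1/6]$ for every other free $g$. On this event, all indicators equal one at parameter $t$. At parameter zero, $I_h=0$, and this zero propagates along a directed path to $y$, since the path contains no copy of $A$. Therefore
$$\theta_H(P_t)-\theta_H(P_0)\ge6^{-|H|}t\qquad(0\le t\le1/12).\tag{A.3}$$

**Step 3: The row is rare.** In an observation from $P_0$, call $v$ *faulty* if $b_v(X_v\mid X_{\mathrm{Pa}(v)})=0$. Suppose that $X_{\mathrm{Pa}(\pi h)}=z_h$. We build a patch, starting with $T=\mathrm{Pa}(h)$ and maintaining $X_{\pi g}=\ell(g)$ for all $g\in T$.

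Process each $g\in T$ once. If $\pi g$ is faulty, or $g$ is a free copy of $A$, put $g$ in $S$. Otherwise, the definition of $b_{\pi g}$ forces $g$ to be free and $X_{\mathrm{Pa}(\pi g)}=z_g$. In that case, add the parents of $g$ to $T$.

Different copies have different labels, so $T$ contains at most one copy of each variable. The result is thus a patch. For every $s\in S$ other than a free copy of $A$, the variable $\pi s$ is faulty and equals $\ell(s)$. Given earlier variables, this has probability at most $\epsilon_{\pi s}$. A union bound over $S$ gives
$$P_0(X_{\mathrm{Pa}(\pi h)}=z_h)\le2^{|H|}\kappa_h^\circ .$$

The two perturbed entries are at least $1/6$ under $P_0$, so
$$\chi^2(P_t\|P_0)\le12\cdot2^{|H|}\kappa_h^\circ\,t^2.\tag{A.4}$$
Apply (F2) and (A.3) with $t=\min\{1/12,\,(24\cdot2^{|H|}n\kappa_h^\circ)^{-1/2}\}$. ∎

## B Proofs for Sections 2 and 3

For $S\subseteq\mathbf V\setminus\{A,Y\}$, delete all edges into $S\cup\{A\}$. Let $L_S$ and $R_S$ be the ancestors of $\mathbf C\cup\{A\}$ and of $\mathbf M'$ in the resulting graph. Then $S$ is a trek cut exactly when $L_S\cap R_S=\emptyset$.

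### B.1 Proof of Lemma 2.4

For each $v\ne Y$, create nodes $v^\uparrow,v^\circ,v^\downarrow$. For each edge $u\to v$ with $v\notin\{A,Y\}$, add the arcs
$$v^\uparrow\to u^\uparrow,\qquad v^\uparrow\to u^\circ,\qquad u^\circ\to v^\downarrow,\qquad u^\downarrow\to v^\downarrow.$$
Join a source to $v^\uparrow$ and $v^\circ$ for $v\in\mathbf C\cup\{A\}$. Join $v^\downarrow$ to a sink for $v\in\mathbf M'$. Source–sink paths correspond to treks. Give $v^\circ$ infinite capacity, and give $v^\uparrow$ and $v^\downarrow$ a capacity $\omega_v\ge0$.

The variables appearing in a finite-capacity cut of this network, other than $A$, form a trek cut of no greater weight.

Conversely, let $S$ be a trek cut. If a left body meets $S$, its last vertex in $S$ lies in $L_S$. The analogous statement holds on the right. Thus $(S\cap L_S)^\uparrow\cup(S\cap R_S)^\downarrow$ cuts the network. It charges each variable at most once, because $L_S\cap R_S=\emptyset$.

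The two minimum weights therefore agree. Apply the max-flow min-cut theorem with $\omega_v=\log(1/\epsilon_v)$ for $\kappa$, and its integral version with $\omega_v=1$ for $\tau$. ∎

### B.2 Proof of Theorem 3.1

Take $H=H_{\mathbf M'}$. Its first layer copies the ancestors of $\mathbf M'$. Its second layer consists of $y$, $A^2$ and copies of the ancestors of $\mathbf C$. We first show that $\kappa_y=\kappa$.

Given a trek cut $S_0$, let $T$ consist of the second-layer copies of $L_{S_0}$ and the first-layer copies of $R_{S_0}$. Let $S$ be the nodes of $T$ that copy a variable in $S_0\cup\{A\}$. This is a patch for $y$, with value at least $\epsilon_A\prod_{v\in S_0}\epsilon_v$.

Conversely, any patch $(S,T)$ for $y$ has $A^2\in S$. Suppose both bodies of some trek avoid $\pi S\setminus\{A\}$. Following its two paths backwards from their ends puts both copies of the top in $T$, which is impossible. Hence $\pi S\setminus\{A\}$ is a trek cut. This proves $\kappa_y=\kappa$.

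**Lower bounds.** Lemma A.4 with $h=y$ gives the risk bound. If $\kappa=0$, then (A.3) and (A.4) exhibit models with the same observed law and different targets.

If $\kappa>0$, the submodel $P_t$ has Fisher information $O(\kappa)$ at zero. This information is positive by Lemma A.2. The target is a polynomial in $t$, with derivative at least $6^{-|H|}$ at zero. The convolution theorem [15, Chapter 8] bounds the asymptotic variance of a regular estimator below by the squared derivative divided by the information, which is $\gtrsim1/\kappa$.

**Upper bounds.** The estimator is bounded, so assume $\kappa>0$. Lemma A.2 at $y$ is (3.2). In arm $a'$, the error of $\hat\theta_{\mathbf O}$ is at most
$$\mathrm{TV}(\hat p_{\mathbf M'},p_{\mathbf M'})+\mathrm{TV}(\hat p_{\mathbf C},p_{\mathbf C})+\sum_{\mathbf m,\mathbf c}p(\mathbf m)p(\mathbf c)\,|\hat\mu-\mu|(a',\mathbf m,\mathbf c).$$
The first two terms have mean square $O(1/n)$. By Jensen's inequality, (A.1) and (3.2), the last has mean square $O(1/(n\kappa))$. This argument uses the model only through (3.2).

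Finally, the residual term of (3.1) is uncorrelated with the rest. Since $\mathrm{Var}(Y\mid\mathrm{Pa}(Y))\le1/4$, inequality (3.2) bounds its variance by $1/(4\kappa)$ per arm. Also $\mathrm{Var}(f+g)\le4$, because $|f|,|g|\le1$. ∎

### B.3 Proof of Corollary 3.2

Theorem 3.1 covers the WCDE. For each other effect, we give an inflation in which $y$ minimizes $\kappa_h$. Lemmas A.3 and A.4 then match.

- **Total effect.** In $H_\emptyset$, each variable has at most one copy and only $A$ is pinned. Thus $\kappa_h\ge\epsilon_A=\kappa_y$ for all free $h$.
- **CDE.** Use pinned copies of $A$ and $\mathbf M'$, and free copies of the ancestors of $\mathbf C$. Then $\kappa_y=\epsilon_A\epsilon^{|\mathbf M'|}$, and $\kappa_h=1$ for the other free nodes.
- **Conditional weighting.** Let $y$ take its treatment parent from a pinned node and all of $\mathbf O$ from layer 1. A patch for $y$ must exclude $A^1$, so its set $S$ must meet every directed path from $A^1$ to the copies of $\mathbf M'$. Any set of mediators meeting these paths gives a patch: add the pinned node, and close under parents outside $S$. Thus $\kappa_y=\epsilon_A\epsilon^\lambda$, and $\kappa_h=1$ for the other free nodes.

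Directed paths from $A$ to $\mathbf M'$ are treks, and $\mathbf M'$ is a trek cut. Hence $\lambda\le\tau\le|\mathbf M'|$.

Given $1\le l\le j\le k$, let $Y$ have parents $A,C,M_1,\dots,M_k$. Add $A\to M_i$ for $i\le l$, $M_1\to M_i$ for $i>l$, and $C\to M_i$ for $l<i\le j$. Single-edge paths force $M_1,\dots,M_l$ into every directed cut and $M_1,\dots,M_j$ into every trek cut. These sets suffice, so $(\lambda,\tau,|\mathbf M'|)=(l,j,k)$. ∎

### B.4 Proof of Theorem 3.3

The lower bound follows from Lemma 2.4 and the next lemma.

**Lemma B.1.** Assume a common floor with $\epsilon\sum_{v\ne Y}K_v\le1/2$. Suppose there are $j$ side-disjoint treks, and every vertex lying in both a left and a right body has at least three levels. Then, for an absolute constant $\gamma_1>0$,
$$\mathfrak R_n(\theta)\ge\frac{\gamma_1}{16^{j}}\min\Big\{1,\frac{(2|\mathbf V|\epsilon)^{-j}}{n\epsilon_A}\Big\}.$$

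*Proof.* Write $a=0$ and $a^*=1$. Let $A=0$ with probability $\epsilon_A$, regardless of its parents. For $v\notin\{A,Y\}$, use (A.2) with the following rules for $b_v$.

- A vertex in no body is uniform on $\{0,1\}$.
- A vertex only in a left body outputs 0 if its predecessor on that path is 0, and 1 otherwise.
- A vertex only in a right body outputs 1 if its predecessor on that path is 1, and 0 otherwise.
- A vertex in both outputs $x\in\{0,1\}$ if both predecessors equal $x$, and a third level otherwise.

Let $E_L$ be the event that all left ends in $\mathbf C$ equal 0. Let $E_R$ be the event that all right ends equal 1.

View (A.2) as a mixture of $b_v$ and the uniform law. With probability at least $1/2$, every $v\notin\{A,Y\}$ draws from $b_v$. In that case, $E_R$ holds if all tops outside the bodies equal 1. Likewise, $E_L$ holds if all such tops other than $A$ equal 0, because $\mathbf C$ contains no descendant of $A$. Thus $P(E_L),P(E_R)\ge2^{-j-1}$.

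Let $E=\{A=0\}\cap E_L\cap E_R$, and define faults as in Lemma A.4. On $E$, the value 0 propagates backwards along each left path until it reaches a faulty body vertex or the top. The value 1 does the same along each right path. The top cannot take both values. So each trek has a witness: a faulty left-body vertex with value 0, or a faulty right-body vertex with value 1.

Witnesses of different treks are distinct, by disjointness if they are on the same side and by their values otherwise. Each trek has at most $2|\mathbf V|$ possible witnesses with their values. A union bound gives
$$P(E)\le\rho:=\epsilon_A(2|\mathbf V|\epsilon)^j.$$

Let $Y$ be Bernoulli$(1/2+t)$ on $E$ and zero elsewhere. Compared with $t=0$, the target changes by $tP(E_L)P(E_R)\ge4^{-j-1}t$, and $\chi^2\le4\rho t^2$. Apply (F2) with $t=\min\{1/2,(8n\rho)^{-1/2}\}$. ∎

**Upper bound.** Split the sample into parts of sizes $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$. From the counts in the first part, estimate every table except the outcome's by
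$$\tilde p_v(x\mid z)=\frac{N_{z,x}+1}{N_z+K_v}.$$
By $\mathrm{KL}\le\chi^2$ and (F1), the expected divergence in a row, given $N_z$, is at most $(K_v-1)/(N_z+1)$. The chain rule and (F1) give $\mathbb E\,\mathrm{KL}(p\|\tilde p)\le D/n_1$ for the joint laws on $\mathbf V\setminus\{Y\}$. Hence $\delta=\|\sqrt p-\sqrt{\tilde p}\|_2$ satisfies $\mathbb E\delta^2\le D/n_1$.

Fix an arm $a'$. Put $q=p(\mathbf m)p(\mathbf c)$ and $r=p(a',\mathbf m,\mathbf c)$, and define $\tilde q,\tilde r$ from $\tilde p$. Marginalization contracts Hellinger distance, so
$$\|\sqrt r-\sqrt{\tilde r}\|_2\le\delta,\qquad\|\sqrt q-\sqrt{\tilde q}\|_2\le2\delta .$$
Let $w=\min\{\tilde q/\tilde r,1/\kappa\}$. Pointwise,
$$|\sqrt{wr}-\sqrt q|\le\kappa^{-1/2}|\sqrt r-\sqrt{\tilde r}|+|\sqrt{\tilde q}-\sqrt q| .$$
Without truncation, this is the triangle inequality. With truncation, it follows from $\sqrt{wr}\ge\sqrt q$, which is (3.2), and $w\tilde r\le\tilde q$. Thus $\xi=\|\sqrt{wr}-\sqrt q\|_2\le3\delta/\sqrt\kappa$.

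Average $\mathbb I\{A=a'\}\,w(\mathbf M',\mathbf C)\,Y$ over the second part, and clip the result to $[0,1]$. If $\xi\le1$, the conditional bias before clipping is at most
$$\|wr-q\|_1\le\xi(2+\xi)\le3\xi,$$
and the conditional variance is at most $\sum w^2r/n_2\le4/(\kappa n_2)$. If $\xi>1$, the squared error after clipping is at most $\xi^2$.

The mean squared error in each arm is therefore at most $81D/(\kappa n_1)+4/(\kappa n_2)$. Subtract the two estimates and use $\kappa=\epsilon_A\epsilon^\tau$. ∎

### B.5 Proof of Theorem 3.4

The upper bound is part of Theorem 3.1.

**Lower bound.** We reroute paths, in the manner of stable-matching proofs of Pym's linkage theorem. Start with $\tau$ side-disjoint treks, and place their left and right paths in two pools. While some remaining left path meets some remaining right path, choose the last such meeting vertex in a fixed topological order. Output the trek formed by the two segments starting there, and delete both paths from the pools.

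Each step breaks at most two original pairs, and an intact pair still meets at its top. So at least $\lceil\tau/2\rceil$ treks are output. They are side-disjoint.

Suppose a vertex lay in both a left and a right output body. At the first step that removed one of those two paths, both were still available. The vertex would then have been a later meeting point than the one chosen, a contradiction. Lemma B.1 therefore applies with $j=\lceil\tau/2\rceil$.

**Sharpness of the upper bound.** Use $A\to Y$ and $A\to M_i\to Y$ for $i\le\tau$. Lemma B.1 applies with $j=\tau$.

**Sharpness of the lower bound.** Take $A\to B$ and $k\ge0$ disjoint gadgets, each with edges
$$U\to W\leftarrow U',\qquad W\to C,\qquad W\to M,\qquad U\to\tilde M,\qquad U'\to\tilde C .$$
Make $B$ a parent of every $M$ and $\tilde M$. The parents of $Y$ are $A$, $B$ and all vertices $C,\tilde C,M,\tilde M$.

The trek $A\to B$ and the gadget treks
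$$C\leftarrow W\leftarrow U\to\tilde M,\qquad \tilde C\leftarrow U'\to W\to M$$
are side-disjoint. Since $|\mathbf M'|=2k+1$, we have $\tau=2k+1$.

Fix $B=b$ and values $c,m$ in one gadget. Put $\alpha=\max_wp(c\mid w)$ and $\beta=\max_wp(m\mid w,b)$. For all $u,u'$,
$$\sum_wp(w\mid u,u')\,p(c\mid w)\,p(m\mid w,b)\ge\epsilon\alpha\beta .$$
Indeed, if one value of $w$ attains both maxima, its term suffices. Otherwise, since $W$ is binary, each value attains one maximum, and the other factor is at least $\epsilon$. Summing over $u,u'$ gives
$$p(c,\tilde c,m,\tilde m\mid b)\ge\epsilon\,\alpha p(\tilde c)\,\beta p(\tilde m\mid b)\ge\epsilon\,p(c,\tilde c)\,p(m,\tilde m\mid b).$$

Given $B$, the gadgets are independent of each other and of $A$. Also $p(a',b)\ge\epsilon_A\epsilon\,p(b)$. Thus (3.2) holds with $\epsilon_A\epsilon^{k+1}$ in place of $\kappa$. The upper-bound argument in B.2 now gives the exponent $k+1=\lceil\tau/2\rceil$. ∎

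## C Proofs of Results in Section 4

**Proof of Theorem 4.2(a).** Let $\tau_h$ be the inner minimum in the definition of $\tau_{\mathbf F}$. A patch contains at most one copy of $A$, so
$$\epsilon_A\epsilon^{\tau_h}\le\kappa_h\le\kappa_h^\circ\le\epsilon^{\tau_h}.$$
Lemma A.3 gives the upper bound. Every first-layer node has $\tau_h=0$, so the maximum is attained at a free second-layer node. Such a node is not an ancestor of a copy of $A$. Lemma A.4 gives the lower bound. ∎

**Proof of Theorem 4.2(b).** We reduce from minimum vertex cover, which is NP-hard [16]. Given a simple graph $\Gamma$, start with $A\to Y$ and $A\to B\to Y$. For each vertex $i$, add $W_i\to Y$. For each edge $e=\{i,j\}$ with $i<j$, add
$$W_i\leftarrow U_e\to F_e\to W_j,\qquad B\to F_e .$$
Let $\mathbf F$ consist of the mediators $B$ and $F_e$.

For every free $h\ne y$, the ancestors of $h$ are free and copy distinct variables. So $\tau_h=0$ and $\tau_{\mathbf F}=\tau_y$.

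Every patch for $y$ has $B^1\in S$, since otherwise $T$ would contain both copies of $A$. For each edge $e=\{i,j\}$, the set $S$ also contains one of $W_i^2,W_j^2,F_e^1$, since otherwise $T$ would contain both copies of $U_e$. Replacing each selected $F_e^1$ by an endpoint of $e$ gives a vertex cover of size at most $|S\setminus\{A^2\}|-1$.

Conversely, given a vertex cover $J$, take $S=\{A^2,B^1\}\cup\{W_i^2:i\in J\}$. Start from the parents of $y$ and repeatedly add the parents of nodes outside $S$, obtaining $T$. For $e=\{i,j\}$ with $i<j$, the node $U_e^2$ is added only if $i\notin J$, and $U_e^1$ only if $j\notin J$. The node $A^1$ is never added. So $(S,T)$ is a patch.

Hence $\tau_{\mathbf F}$ is one more than the vertex cover number of $\Gamma$. ∎

**Proof of Theorem 4.2(c).** Write $U_0=A$, and use the edges
$$A\to F_i\to U_i,\qquad U_{i-1}\to U_i\quad(1\le i\le k),\qquad U_k\to Y\leftarrow A .$$
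Let $\mathbf F=\{F_1,\dots,F_k\}$.

Every patch for $U_1^2$ has $F_1^1\in S$, and $S=T=\{A^2,F_1^1\}$ is such a patch. For $U_i^2$ with $i\ge2$, take $S=\{U_{i-1}^2\}$ and $T=S\cup\{F_i^1,A^1\}$. For $y$, take $S=T=\{A^2,U_k^2\}$. Thus $\tau_{\mathbf F}=1$.

The set $\mathbf F\cup\{A\}$ contains all its own ancestors, so intervening on it agrees with conditioning on it. Therefore
$$\theta_{\mathbf F}=\sum_{\mathbf f}p(\mathbf f)\big\{\mathbb E[Y\mid a,\mathbf f]-\mathbb E[Y\mid a^*,\mathbf f]\big\}.$$
The influence function of this adjustment formula is (3.1) with $(\mathbf F,\emptyset)$ in place of $(\mathbf M',\mathbf C)$.

Let $A$ and $Y$ be independent fair coins, and let $U_1,\dots,U_k$ be independent and uniform. Let each $F_i$ equal 1 with probability $\epsilon$ under $a$ and with probability $1/2$ under $a^*$, spreading the remaining mass equally over its other levels. This model lies in $\mathcal P$. The cell $(a,\mathbf 1)$ alone contributes
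$$\frac{p(\mathbf F=\mathbf 1)^2}{4\,p(A=a,\mathbf F=\mathbf 1)}\ \ge\ \frac{4^{-k-1}}{2\,\epsilon^{k}}$$
to the variance of the residual term, and hence to the asymptotic variance. ∎
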